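Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# On Quadratic Fractional Formulations of the Symmetric Quadratic Eigenvalue Complementarity Problem

Under the co-regular and strict co-hyperbolic properties, the symmetric Quadratic Eigenvalue Complementarity Problem (QEiCP) with pencil $Q(t)=t^2A+tB+C$ can be solved by maximizing a merit function that contains a square root. In some known cases the square root can be removed, and the problem becomes a Quadratic Fractional Program (QFP). In this paper we determine when this is possible.

An exact lifting is a QFP on a polytope, with additional variables, whose maximum over these variables is a strictly increasing function of the merit function. Suppose that some $Q(t)$ has rank at least three. We show that an exact lifting exists if and only if $A,B,C$ are linearly dependent or $Q(\mu)$ is negative semidefinite for some $\mu$, possibly infinite, outside the range of the merit function. When $A$ or $C$ is strictly copositive, we also find the least number of additional variables.

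Under the same rank condition, suppose that the matrices are independent and no $Q(\mu)$ is negative semidefinite. Then $\Theta(\log(1/\varepsilon))$ additional nonnegative variables are necessary and sufficient to approximate the merit function within $\varepsilon$, with constants depending on the matrices. Finally, the optimal value of a rational QFP on a polytope is totally real, whereas every real algebraic number is the largest eigenvalue of a rational QEiCP in the class considered.

**Keywords:** Eigenvalue Problems, Complementarity Problems, Fractional Programming, Extended Formulations.

**AMS Subject Classification:** 90C33, 90C32, 90C26, 15A22

## 1. Introduction

Let $A,B,C\in\mathbb R^{n\times n}$ be symmetric, let $e$ be the vector of ones, and let $\Omega=\{x\in\mathbb R^n:e^Tx=1,\ x\ge0\}$. We write
$$Q(t)=t^2A+tB+C,\qquad Q(\infty)=A,\qquad \overline{\mathbb R}=\mathbb R\cup\{\infty\},$$
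and call $Q(t)$, $t\in\overline{\mathbb R}$, the members of the pencil. The symmetric *Quadratic Eigenvalue Complementarity Problem* [6, 14] asks for an eigenvalue $\lambda\in\mathbb R$ and an eigenvector $x$ such that
$$\textbf{QEiCP: }\quad w=Q(\lambda)x,\qquad w\ge0,\qquad x\in\Omega,\qquad x^Tw=0.\tag{1}$$
Its linear counterpart (**EiCP**) has $w=(\lambda D-N)x$. If $N$ and $D$ are symmetric and $D$ is Strictly Copositive (SC), that is, $x^TDx>0$ on $\Omega$, then the EiCP amounts to finding a stationary point for the maximization of $x^TNx/x^TDx$ on $\Omega$ [13].

Throughout the paper we assume the co-regular property and the strict form of the co-hyperbolic property of Seeger [14]:
$$x^TAx\ne0,\qquad \Delta(x):=(x^TBx)^2-4(x^TAx)(x^TCx)>0\qquad\text{for all }x\in\Omega.\tag{2}$$
The polynomial $q_x(t)=x^TQ(t)x$ then has the two roots
$$\lambda(x)=\frac{-x^TBx+\sqrt{\Delta(x)}}{2x^TAx},\qquad \bar\lambda(x)=\frac{-x^TBx-\sqrt{\Delta(x)}}{2x^TAx}.\tag{3}$$
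The first is the root at which $q_x$ increases, and
$$q_x'(\lambda(x))=\sqrt{\Delta(x)},\qquad \nabla\lambda(x)=-\frac{2Q(\lambda(x))x}{q_x'(\lambda(x))}.\tag{4}$$
Fernandes, Júdice, Fukushima and Iusem [6] showed that the stationary points of
$$\textbf{NLP: }\quad\text{Maximize }\lambda(x)\quad\text{subject to }x\in\Omega\tag{5}$$
solve the QEiCP, as do those for the minimization of $\bar\lambda$. Replacing $B$ by $-B$ turns the second program into the first, so we only consider (5). We write $\lambda(\Omega)=[\lambda_{\min},\lambda_{\max}]$.

The same authors found two cases in which the square root disappears. If $B=0$ and $C\in$ SC, the QEiCP is a symmetric EiCP in the unknown $1/\lambda^2$. If $A=-I$ and $C\in$ SC, its positive eigenvalues are obtained from the Quadratic Fractional Program (QFP)
$$\text{Maximize }\ \frac{2x^Ty-x^TBx}{x^TCx+y^Ty}\quad\text{subject to }x\in\Omega,\ y\ge0.\tag{6}$$
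In their experiments (6) was usually more accurate than the formulation with square roots, and its exact line-search only needs the roots of a quadratic polynomial. Later work reduced the QEiCP with positive definite $A$ to generally asymmetric EiCPs of order $2n$ [4]. Symmetric reductions of that order were obtained under further definiteness assumptions [12].

In this paper we ask for which matrices the square root can be traded for additional variables. We allow any number of such variables and any linear constraints on them. A *lifting of size* $m$ is a program
$$\textbf{QFP: }\quad\text{Maximize }\frac{z^TNz}{z^TDz}\quad\text{subject to }z\in P=\{(x,y)\in\Omega\times\mathbb R^m_+:Ux+Vy=0\},\tag{7}$$
where $N,D$ are symmetric, $P$ is bounded and projects onto $\Omega$, and $z^TDz>0$ on $P$. Since $e^Tx=1$, this format includes nonhomogeneous objectives and constraints. Let
$$g(x)=\max\{z^TNz/z^TDz: z=(x,y)\in P\}.$$
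The lifting is *exact* if $g=\phi\circ\lambda$ for a strictly increasing function $\phi$. It is *$\varepsilon$-accurate* if $|g-\lambda|\le\varepsilon$ on $\Omega$. For example, (6) becomes an exact lifting for the matrices $A,-B,C$ once a large upper bound is placed on $y$.

We say that the pencil has *rank at least three* if one of its members does. Under this condition we prove that an exact lifting exists in precisely two situations: $A,B,C$ are linearly dependent, or $Q(\mu)\preceq0$ for some $\mu\in\overline{\mathbb R}\setminus\lambda(\Omega)$. The two cases of [6] are instances of these situations, with $B=0$ and $\mu=\infty$ respectively. Thus they already contain the only two mechanisms available.

For independent matrices of such a pencil, with no negative semidefinite member, we prove that the least size of an $\varepsilon$-accurate lifting is $\Theta(\log(1/\varepsilon))$. We also give an arithmetic obstruction, for rational data, to reductions that preserve only the optimal value.

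Without the cone constraint, a hyperbolic pencil with $A\succ0$ always has a negative definite member and a definite linearization [5, 8]. Our construction is a semidefinite version of that linearization, and the main contribution is the converse. Liftings are nonconvex analogues of extended formulations [15], and our lower bound counts faces as in [2, 7]. It also uses the divided-difference inequalities of Kraus [11] for matrix convex functions, and a certificate in the spirit of Klep and Schweighofer [10]. To our knowledge, no necessary conditions for such reformulations of the QEiCP have been given before.

Section 2 constructs exact liftings, and Section 3 shows that its conditions are necessary. Approximate liftings are studied in Section 4. Section 5 deals with rational data and contains an example of order three. Conclusions are drawn in Section 6.

## 2. Reduction of QEiCP to a Quadratic Fractional Program

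### 2.1. *Case of linearly dependent matrices*

**THEOREM 2.1** *If $A,B,C$ are linearly dependent, then there is an exact lifting of size $0$.*

*Proof* Since $A\neq0$, the points $(x^TBx/x^TAx,\ x^TCx/x^TAx)$, $x\in\Omega$, lie on a line. They fill a segment, on which $\lambda$ is a continuous function.

Suppose that two distinct points of the segment give the same value $s$. Then $s$ is a root of every monic polynomial represented by the line, so $q_x(s)=0$ on $\Omega$. As $\Omega$ is connected and $\lambda\ne\bar\lambda$, the function $\lambda$ is constant, and the objective $0$ is an exact lifting.

Otherwise $\lambda$ is strictly monotone along the segment. One of the four ratios $\pm x^TBx/x^TAx$, $\pm x^TCx/x^TAx$ is then a strictly increasing function of $\lambda(x)$, and its denominator can be taken positive. ∎

### 2.2. *Case of a negative semidefinite member*

**THEOREM 2.2** *Suppose that $Q(\mu)\preceq0$ for some $\mu\in\overline{\mathbb R}\setminus\lambda(\Omega)$, and let $r=\operatorname{rank}Q(\mu)$.*

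*(i) There is an exact lifting.*

*(ii) If some member of the pencil is SC, then there is an exact lifting of size $r+1$ whose stationary points with positive value correspond one-to-one to the stationary points of NLP (5).*

*Proof* We first normalize the pencil. For real $\kappa\notin\lambda(\Omega)$, the substitution $\theta=1/(\kappa-t)$ gives the pencil
$$\theta^2Q(\kappa-1/\theta)=\theta^2Q(\kappa)-\theta Q'(\kappa)+A.$$
Its members are positive multiples of the old ones. The number $1/(\kappa-\lambda(x))$ is a root at which the new scalar polynomial has positive derivative. As a function of $\lambda(x)$, it has positive derivative too.

If $Q(\nu)\in$ SC with $\nu$ finite, take $\kappa=\nu$, so that the leading matrix becomes SC. When the leading matrix is SC, $\mu$ is finite, and $q_x(\mu)\le0$ gives $\mu<\lambda_{\min}$. If no member is SC and $\mu\in(\lambda_{\max},\infty]$, any $\kappa\in(\lambda_{\max},\mu)$ moves $\mu$ below the new range. After a translation we may therefore assume that
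$$C=-FF^T,\quad F\in\mathbb R^{n\times r},\qquad \lambda(x)>0,\qquad q_x(\lambda(x))=0<q_x'(\lambda(x)),$$
and that $A\in$ SC in case (ii).

For $\eta\in\mathbb R^r$ let
$$N(x,\eta)=2x^TF\eta-x^TBx,\qquad D(x,\eta)=x^TAx+\eta^T\eta,\qquad \eta(x)=F^Tx/\lambda(x).$$
For $t>0$ we have $tD-N=q_x(t)/t+t\|\eta-F^Tx/t\|^2$. Hence
$$\lambda(x)D(x,\eta)-N(x,\eta)=\lambda(x)\|\eta-\eta(x)\|^2,\qquad D(x,\eta(x))=\frac{q_x'(\lambda(x))}{\lambda(x)}>0.\tag{8}$$

(ii) Here $D>0$ on $\Omega\times\mathbb R^r$. Choose a simplex $\Sigma\subset\mathbb R^r$ containing $\eta(\Omega)$, and let $y\in\mathbb R^{r+1}_+$ be the barycentric coordinates of $\eta$. By (8), maximizing $N/D$ on $\Omega\times\Sigma$ is an exact lifting.

Let $(x,\eta)$ be a stationary point with value $t>0$. Then $\eta$ minimizes the convex function $tD(x,\cdot)-N(x,\cdot)$ on $\Sigma$, with minimum $0$. Thus $t=\lambda(x)$, and $\eta=\eta(x)$ by (8). At any point $(x,\eta(x))$, the gradient of $N/D$ in $\eta$ vanishes. Its gradient in $x$ is a positive multiple of $-Q(\lambda(x))x$, and hence of $\nabla\lambda(x)$. This gives the correspondence.

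(i) Now $D$ is only known to be positive near the graph of $\eta(\cdot)$. Cover this compact graph by polytopes $Z_1,\dots,Z_p\subset\Omega\times\mathbb R^r$ on which $D>0$. We combine them by a disjunctive formulation [1] with a penalty.

The additional variables are nonnegative weights, with sum $1$, on the vertices of all the $Z_j$. Let $\theta_j$ be the total weight on $Z_j$. Write the weighted sum of its vertices as $\theta_jz^j$, with $z^j=(x^j,\eta^j)\in Z_j$, and impose $x=\sum_j\theta_jx^j$. The functions
$$\hat D=\sum_j\theta_j^2D(z^j)>0,\qquad \hat N=\sum_j\theta_j^2N(z^j)-L\sum_j\theta_j(1-\theta_j)$$
are quadratic in the weights. By (8),
$$\lambda(x)\hat D-\hat N\ge\sum_j\theta_j^2\big(\lambda(x)-\lambda(x^j)\big)D(z^j)+L\sum_j\theta_j(1-\theta_j).$$
Since $\lambda$ is Lipschitz and $\|x-x^j\|\le2(1-\theta_j)$, the right-hand side is nonnegative for large $L$. Thus $\hat N/\hat D\le\lambda(x)$. Equality holds when some $\theta_j=1$ and $z^j=(x,\eta(x))$. ∎

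## 3. Necessary Conditions for an Exact Lifting

### 3.1. *Elimination of the additional variables*

Consider any lifting (7). For each $x\in\Omega$, choose a maximizer $y$ whose support is minimal under inclusion, and denote this support by $I(x)$.

**LEMMA 3.1** *For every $I\subseteq\{1,\dots,m\}$, one of the following holds.*

*(i) The points $x$ with $I(x)=I$ lie in a hyperplane through the origin.*

*(ii) There are an open interval $J$ and a symmetric matrix function*
$$S(t)=S_0+tS_1-t^2R_0-\sum_{j=1}^p\frac{R_j}{|t-\tau_j|},\qquad t\in J,\tag{9}$$
*with distinct real $\tau_j\notin J$ and matrices $R_0,\dots,R_p\succeq0$ of rank at most $\max\{m-1,0\}$, that have the following property. If $I(x)=I$ and $t=g(x)$, then $t\in J$ and*
$$x^TS(t)x=0,\qquad x^TS'(t)x=z^TDz>0\quad\text{for some }z\in P.\tag{10}$$

*Proof* Let $L_I$ be the space of all $(x,y)$ such that $Ux+Vy=0$ and $y$ vanishes outside $I$. Suppose that (i) fails. Then $L_I$ projects onto $\mathbb R^n$, so
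$$L_I=\{(x,Gx+Y\xi)\}$$
for some $G$ and some $Y$ with independent columns in $\ker V$. If $m\ge1$, boundedness of $P$ forces $V\ne0$, so $Y$ has at most $m-1$ columns.

Let $H_{11}(t),H_{12}(t),H_{21}(t),H_{22}(t)$ be the blocks of the form $tD-N$ in the variables $(x,\xi)$. Put
$$J=\{t:H_{22}(t)\succ0\},\qquad S=H_{11}-H_{12}H_{22}^{-1}H_{21}.$$
If $Y$ has no columns, this means $J=\mathbb R$ and $S=H_{11}$.

Let $I(x)=I$ and $t=g(x)$. The form $tD-N$ is nonnegative at the feasible points over $x$ and vanishes at the chosen maximizer $z$. All small changes of $\xi$ are feasible. Hence the gradient in $\xi$ is zero and $H_{22}(t)\succeq0$.

If $H_{22}(t)$ were singular, we could move along a kernel direction until a component of $y$ vanished. This would give a maximizer with smaller support. Thus $t\in J$, and $z$ minimizes the form over $\xi$. The minimum equals $x^TS(t)x$, and its derivative in $t$ is $z^TDz$. This proves (10).

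Since $J\neq\emptyset$, one congruence diagonalizes the whole pencil $H_{22}$. Therefore
$$S(t)=H_{11}(t)-\sum_i\frac{h_i(t)h_i(t)^T}{\ell_i(t)},$$
where the $h_i$ and $\ell_i$ are affine and $\ell_i>0$ on $J$. Up to an affine function of $t$, the $i$th fraction equals $vv^T/|t-\tau|$ for some vector $v$ if $\ell_i$ has a zero $\tau$. It equals $t^2vv^T$ if $\ell_i$ is constant. Collecting terms gives (9). ∎

### 3.2. *Level sets of the merit function*

Call $s_0$ a *regular level* if $\operatorname{rank}Q(s_0)\ge3$ and some $x_0>0$ in $\Omega$ satisfies $\lambda(x_0)=s_0$ and $Q(s_0)x_0\ne0$. The matrix $Q(s_0)$ is then indefinite.

If the pencil has rank at least three, all but finitely many points of $\lambda(\Omega)$ are regular levels. Indeed, the rank drops at finitely many points, and the semialgebraic function $\lambda$ has finitely many critical values on the open orthant.

We use the following case of the sign-changing criterion [3, Theorem 4.5.1]. An indefinite quadratic form of rank at least three is irreducible and divides every polynomial that vanishes on its real zeros. Matrix norms and distances refer to the trace inner product $\langle\cdot,\cdot\rangle$.

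**LEMMA 3.2** *Let $s_0$ be a regular level, let $x_0$ be as above, and put $K=5^n$. Given a neighbourhood of $x_0$ in $\Omega$, there are arbitrarily short compact intervals $T$ centred at $s_0$, a constant $c$, and points $x(s,u)$ in this neighbourhood, for $s\in T$ and $u\in[0,1]$, such that $\lambda(x(s,u))=s$ and*
$$\operatorname{dist}(S,\mathbb RQ(s))\le c\,h^{-K}\max_{1\le i\le K}|x(s,u_i)^TS\,x(s,u_i)|\tag{11}$$
*for every symmetric $S$ and all $u_1,\dots,u_K\in[0,1]$ with mutual distances at least $h>0$.*

*Proof* If $p$ is a zero of a quadratic form $M$, then so is
$$\pi(M,p,v)=2(p^TMv)v-(v^TMv)p$$
for every $v$. Put $w=Q(s_0)x_0$ and $p_0=\pi(Q(s_0),x_0,w)$. Then $p_0$ is a zero of $Q(s_0)$, and $p_0^TQ(s_0)x_0=2\|w\|^4>0$.

By the implicit function theorem, for $s$ near $s_0$ there is a zero $p_s$ of $Q(s)$, continuous in $s$, that equals $p_0$ at $s_0$ and satisfies $Q(s)p_s\ne0$. Define
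$$\pi_s(v)=\pi(Q(s),p_s,v),\qquad v(u)=x_0+\delta\,(u,u^5,\dots,u^{5^{n-1}})^T,\qquad x(s,u)=\frac{\pi_s(v(u))}{e^T\pi_s(v(u))}.$$
The vector $\pi_{s_0}(x_0)$ is a positive multiple of $x_0$. For small $\delta>0$ and short $T$, the points $x(s,u)$ are therefore close to $x_0$. They satisfy $q_x(s)=0<q_x'(s)$, so their level is $s$. We also take $T$ so short that $Q(s)$ is indefinite and of rank at least three on $T$.

The polynomial $\Phi_s(S)(u)=\pi_s(v(u))^TS\,\pi_s(v(u))$ has degree less than $K$. Suppose that it is zero. Distinct monomials of degree at most four in $v-x_0$ give distinct powers of $u$, so $\pi_s(v)^TS\pi_s(v)=0$ for every $v$. In particular, $(p_s^TQ(s)v)^2\,v^TSv$ vanishes at every zero $v$ of $Q(s)$. The criterion above gives $S\in\mathbb RQ(s)$.

The linear map $\Phi_s$ thus has kernel exactly $\mathbb RQ(s)$. By compactness of $T$, the distance in (11) is at most a constant times the norm of the coefficients of $\Phi_s(S)$. Lagrange interpolation at $u_1,\dots,u_K$ completes the proof. ∎

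### 3.3. *The characterization*

**THEOREM 3.3** *Assume that the pencil has rank at least three. An exact lifting exists if and only if*

*(a) $A,B,C$ are linearly dependent, or*

*(b) $Q(\mu)\preceq0$ for some $\mu\in\overline{\mathbb R}\setminus\lambda(\Omega)$.*

*If (b) holds, (a) fails and some member is SC, then the least size of an exact lifting is $1+\min\operatorname{rank}Q(\mu)$, where the minimum is over all $\mu$ in (b).*

*Proof* By Section 2, it remains to consider an exact lifting of size $m$ for independent $A,B,C$. We must find $\mu$ as in (b) with $\operatorname{rank}Q(\mu)\le m-1$. Note that $\lambda$ is not constant, since $\lambda\equiv s$ would give $Q(s)=0$.

Let $s$ be a regular level. Among the points $x(s,u)$ of Lemma 3.2, there are $K$ with distinct parameters and the same support $I$. If they lay in a hyperplane $\ell^Tx=0$, then (11) would make $\ell\ell^T$ a multiple of $Q(s)$, which is impossible. So Lemma 3.1(ii) applies, and (10) and (11) give $S(\phi(s))\in\mathbb RQ(s)$.

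Choose regular levels $s_i$ that decrease strictly to $s_*=\lambda_{\min}$ and give the same $I$. The numbers $t_i=\phi(s_i)$ decrease strictly to a finite limit $t_*$. On $J$, the function $S$ agrees with a rational function, which we also denote by $S$. It takes values in $\mathcal V=\operatorname{span}\{A,B,C\}$ at every $t_i$, and hence everywhere. Thus
$$S=\alpha A+\beta B+\gamma C$$
with rational functions $\alpha,\beta,\gamma$.

The identity $\alpha\gamma=\beta^2$ holds at every $t_i$, and so it holds everywhere. By (10), $S$ is not identically zero. After dropping finitely many indices, we have $\gamma(t_i)\ne0$. With $\psi=\beta/\gamma$ we obtain
$$S(t)=\gamma(t)Q(\psi(t)),\qquad \psi(t_i)=s_i.$$
Consequently $\psi(t)-s_*\sim c\,(t-t_*)^k$ as $t\downarrow t_*$, for some $c>0$ and some integer $k\ge1$.

Take $x_i$ with $\lambda(x_i)=s_i$ and $I(x_i)=I$. By (4) and (10), there is $z_i\in P$ such that
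$$\gamma(t_i)\psi'(t_i)\sqrt{\Delta(x_i)}=z_i^TDz_i.$$
The right-hand side is positive and bounded. After dropping further indices, we get $0<\gamma(t_i)=O((t_i-t_*)^{1-k})$. The function $\chi=\gamma\,(\psi-s_*)^2$ therefore satisfies
$$0<\chi(t_i)=O((t_i-t_*)^2).$$
It cannot be concave on $J$, because concavity would give $\chi(t_i)\ge\chi(t_1)(t_i-t_*)/(t_1-t_*)$.

Define a linear functional on $\mathcal V$ by $\mathcal L(A)=1$, $\mathcal L(B)=-2s_*$ and $\mathcal L(C)=s_*^2$. Then $\mathcal L(Q(\mu))=(\mu-s_*)^2$ for real $\mu$, and $\chi=\mathcal L(S)$.

The real multiples of the members of the pencil form a closed subset of $\mathcal V$, given in coordinates by $\alpha\gamma=\beta^2$. Each $R_j$ in (9) belongs to this set, since it is a limit of $\pm(t-\tau_j)S(t)$ or of $-S(t)/t^2$. If every $\mathcal L(R_j)$ were nonnegative, (9) would make $\chi$ concave on $J$. So some $R_j$ is a negative multiple of $Q(\mu)$, with $\mu\ne s_*$. It follows that $Q(\mu)\preceq0$ and $1\le\operatorname{rank}Q(\mu)\le m-1$.

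Finally, $\mu\notin(s_*,\lambda_{\max}]$. Otherwise there would be points $x$ with $\lambda(x)$ slightly smaller than $\mu$, and (4) would give $q_x(\mu)>0$. ∎

Unbounded feasible sets do not help a pencil of rank at least three with independent matrices and no negative semidefinite member. Suppose that $P$ is unbounded, that the maximum defining $g$ is always attained, and that $g=\phi\circ\lambda$. For each integer $j$, the points $x$ having a maximizer with $e^Ty\le j$ form a semialgebraic set. These sets cover $\Omega$, so one of them contains a full-dimensional simplex. Adding the bound and restricting $x$ to this simplex gives an exact lifting for a congruent pencil, which contradicts Theorem 3.3.

## 4. Approximate Liftings

In this section the matrices are fixed, and all constants may depend on them.

### 4.1. *Upper bound*

We use the following result of Ben-Tal and Nemirovski [2]. For $0<\delta\le1/2$, there is a polyhedral cone with $O(\log(1/\delta))$ variables and inequalities whose projection on $\mathbb R^3$ contains $\{\|(u,v)\|\le w\}$ and is contained in $\{\|(u,v)\|\le(1+\delta)w\}$.

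**THEOREM 4.1** *For $0<\varepsilon\le1/2$ there is an $\varepsilon$-accurate lifting of size $O(\log(1/\varepsilon))$.*

*Proof* Let $x\in\Omega$. Let $t$ range over $\lambda(\Omega)$, $\sigma$ over $\sqrt\Delta(\Omega)$, and $v$ over a box containing all products $tx$. The equations
$$v-tx=0,\qquad v^TAv+v^TBx+x^TCx=0,\qquad 2x^TAv+x^TBx-\sigma=0\tag{12}$$
are solved by $(t,v,\sigma)=(\lambda(x),\lambda(x)x,\sqrt{\Delta(x)})$.

Let $\varrho$ be the sum of the absolute residuals in (12). Then $q_x(t)=O(\varrho)$ and $q_x'(t)=\sigma+O(\varrho)$. For small $\varrho$ we have $q_x'(t)\ge0$, and the identity
$$(t-\lambda(x))\big(q_x'(t)+\sqrt{\Delta(x)}\big)=2q_x(t)$$
gives $|t-\lambda(x)|=O(\varrho)$. For the remaining values of $\varrho$ this bound follows from boundedness.

Write the quadratic parts of (12) as combinations of at most $6n$ squares $\ell_i^2$ of linear forms. Replace each square by a new variable $\theta_i$, restricted to a fixed interval containing all values of $\ell_i^2$. The equations become linear, and we impose them as constraints. With $d_i=\theta_i-\ell_i^2$, they imply
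$$|t-\lambda(x)|\le L\sum_i|d_i|$$
for a constant $L$.

Require each vector $(2\ell_i,\theta_i-1,\theta_i+1)$ to lie in the projection of the cone of [2]. This admits $d_i=0$ and forces $d_i\ge-O(\delta)$. The auxiliary variables can be confined to a large box without changing the feasible values of the others.

The quadratic objective $t-L\sum_id_i$ is at most $\lambda(x)+O(\delta)$, and it equals $\lambda(x)$ at the solution of (12). Take $\delta$ to be a small multiple of $\varepsilon$. Shifting the variables and adding slacks gives the form (7), with denominator $(e^Tx)^2$. ∎

### 4.2. *Lower bound*

The lower bound needs a certificate for the absence of negative semidefinite members.

**LEMMA 4.2** *Suppose that $A,B,C$ are linearly independent, that no member of the pencil is negative semidefinite, and that $Q(s_0)$ is indefinite. There is an integer $d$ with the following property. Every polynomial $p$ of degree at most $2d+2$ that is sufficiently close to $(t-s_0)^{2d+2}$ can be written as*
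$$p(t)=\langle W(t),Q(t)\rangle,$$
*where $W$ is a symmetric matrix polynomial of degree at most $2d$, with uniformly bounded coefficients, and $W(t)\succeq0$ for all real $t$.*

*Proof* The matrix
$$\hat Q(\sigma)=\sigma^2Q(s_0+1/\sigma)=\sigma^2Q(s_0)+\sigma Q'(s_0)+A$$
has a positive eigenvalue for every real $\sigma$. By independence, there are symmetric $Z_0,Z_1,Z_2$ with $\langle Z_j,\hat Q(\sigma)\rangle=\sigma^j$. Since $Q(s_0)$ is indefinite, there is $G_0\succ0$ with $\langle G_0,Q(s_0)\rangle=0$. The polynomial
$$G(\sigma)=\sigma^2G_0-\langle G_0,\hat Q(\sigma)\rangle Z_2$$
has leading coefficient $G_0$ and satisfies $\langle G,\hat Q\rangle\equiv0$. Choose $R>0$ such that $G(\sigma)\succeq I$ for $|\sigma|\ge R$.

On $[-3R,3R]$ there is a continuous positive definite function whose inner product with $\hat Q$ is $1$. To obtain it, add a small multiple of $I$ to the positive part of $\hat Q(\sigma)$ and normalize. Let $W_1$ be a close polynomial approximation of this function. Then
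$$W_2=W_1+(1-\langle W_1,\hat Q\rangle)Z_0$$
is positive definite on $[-3R,3R]$, and $\langle W_2,\hat Q\rangle\equiv1$.

For large $j$, put $\hat W=W_2+(\sigma/2R)^{2j}G$. The added term is negligible for $|\sigma|\le R$, is positive definite for $|\sigma|\ge R$, and dominates $W_2$ for $|\sigma|\ge3R$. Hence $\hat W$ is positive definite on $\mathbb R$. It has degree $2d=2j+2$ and a positive definite leading coefficient, and $\langle\hat W,\hat Q\rangle\equiv1$.

The polynomial $W_*(t)=(t-s_0)^{2d}\hat W(1/(t-s_0))$ is again positive definite on $\mathbb R$, with a positive definite leading coefficient. It satisfies $\langle W_*,Q\rangle=(t-s_0)^{2d+2}$. All nearby matrix polynomials of degree at most $2d$ are also positive definite on $\mathbb R$. By independence, the linear map $W\mapsto\langle W,Q\rangle$ is onto the polynomials of degree at most $2d+2$. It is therefore open, and the result follows. ∎

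**THEOREM 4.3** *Suppose that the pencil has rank at least three, that $A,B,C$ are linearly independent, and that no $Q(\mu)$, $\mu\in\overline{\mathbb R}$, is negative semidefinite. Then the least size of an $\varepsilon$-accurate lifting is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof* By Theorem 4.1, only the lower bound is needed. Fix a regular level $s_0$ and its point $x_0$. Take $d$ from Lemma 4.2, and put $k=2d+3$.

The gradient $\nabla\lambda(x_0)$ is nonzero and orthogonal to $x_0$, so it is not a multiple of $e$. Hence there is a direction $v$ with $e^Tv=0$ and $\nabla\lambda^Tv\ge1$ near $x_0$. Apply Lemma 3.2 with the neighbourhood and the interval $T$ so small that the following hold:

- $q_x'(t)$ is bounded below by a positive constant for $t\in T$ and $x$ near $x_0$;
- $Q(s)$ has rank at least three for $s\in T$;
- Lemma 4.2 applies to $\omega'/k$ whenever $\omega$ is monic of degree $k$ with all its roots in $T$.

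Consider an $\varepsilon$-accurate lifting of size $m$. Take $(k+1)2^m$ equally spaced levels $s\in T$ and $K2^m$ equally spaced parameters $u\in[0,1]$. Both spacings are at least $h=c_02^{-m}$, for a constant $0<c_0\le1$. We show that
$$\varepsilon\le c_1h^{K+k}\tag{13}$$
is impossible for a sufficiently small constant $c_1>0$. This gives the theorem. Assume (13), and put $\zeta=\varepsilon h^{-K}\le c_1h^k$.

The fibres of the polytope $P$ depend continuously on $x$ [9], so $g$ is continuous. Moreover,
$$g(x(s,u)-\varepsilon v)\le s\le g(x(s,u)+\varepsilon v).$$
Thus there is a point $\tilde x(s,u)$ within $O(\varepsilon)$ of $x(s,u)$ at which $g=s$.

At each level, some support is used by $K$ of these points. One support $I$ has this property at $k+1$ levels $t_1<\dots<t_{k+1}$. If a quadratic form $M$ vanishes at the $K$ points of level $t_i$, then (11) gives $\operatorname{dist}(M,\mathbb RQ(t_i))=O(\zeta)\|M\|$. For small $c_1$ this excludes matrices of rank one. So Lemma 3.1(ii) holds for $I$, and
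$$S(t_i)=\rho_i\,(Q(t_i)+E_i),\qquad \|E_i\|=O(\zeta),\tag{14}$$
for some real numbers $\rho_i$.

We claim that $\rho_i>0$ for $i\le k$. Let $\tilde x$ be one of the points with support $I$ at level $t_{k+1}$. By (9) and (10), the function $\tilde x^TS(t)\tilde x$ is concave on $J$ and vanishes at $t_{k+1}$ with positive derivative. It is therefore negative at $t_i$. On the other hand, $q_{\tilde x}(t_{k+1})=O(\varepsilon)$, so for a constant $c_2>0$,
$$\tilde x^T(Q(t_i)+E_i)\tilde x\le-c_2h+O(\zeta)<0.$$
The claim follows from (14).

Let $\omega(t)=\prod_{i=1}^k(t-t_i)$, and take $W$ from Lemma 4.2 with $\langle W,Q\rangle=\omega'/k$. Since $|\omega'(t_i)|\ge h^{k-1}$,
$$\sum_{i=1}^k\frac{\langle W(t_i),S(t_i)\rangle}{\omega'(t_i)}=\sum_{i=1}^k\rho_i\Big(\frac1k+O(\zeta h^{1-k})\Big)>0.\tag{15}$$

We now evaluate the same sum from (9). For a polynomial $p$ of degree less than $k$, Lagrange's formula shows that $\sum_ip(t_i)/\omega'(t_i)$ is the coefficient of $t^{k-1}$ in $p$. Because $k$ is odd, it also gives
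$$\sum_{i=1}^k\frac{p(t_i)}{\omega'(t_i)\,|t_i-\tau|}=\frac{p(\tau)}{|\omega(\tau)|}\qquad\text{for real }\tau\notin[t_1,t_k].$$
The polynomial $\langle W(t),S_0+tS_1\rangle$ has degree at most $k-2$, so it contributes nothing. Let $W_{2d}\succeq0$ be the coefficient of $t^{2d}$ in $W$. The sum in (15) then equals
$$-\langle W_{2d},R_0\rangle-\sum_{j=1}^p\frac{\langle W(\tau_j),R_j\rangle}{|\omega(\tau_j)|}\le0.$$
This contradicts (15). ∎

## 5. Optimal Values for Rational Data

A reduction might reproduce the largest eigenvalue without reproducing the merit function. For rational data there is an obstruction even to this. Recall that an algebraic number is *totally real* if all its conjugates are real, and that these numbers form a field.

**THEOREM 5.1**

*(i) Let $N$ and $D$ be rational polynomials of degree at most two, with $D>0$ on a nonempty rational polytope. Then the maximum of $N/D$ on the polytope is totally real.*

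*(ii) Every real algebraic number is the optimal value of NLP (5), and the largest eigenvalue of the QEiCP, for some rational symmetric $A,B,C$ that satisfy (2) and have $A\succ0$.*

*Proof* (i) Using weights on the vertices, we may assume that the polytope is a unit simplex and that $N,D$ are rational symmetric matrices. Let $t^*$ be the maximum. Choose a maximizer $z$ with minimal support, and delete the variables outside this support.

The form $H=t^*D-N$ is nonnegative on the orthant and vanishes at $z>0$. Hence $H\succeq0$ and $Hz=0$. A kernel of dimension at least two would contain a nonzero direction parallel to the simplex, leading to a maximizer with smaller support. Thus $\ker H=\mathbb Rz$.

Since $z^TDz>0$, we have $H+\delta D\succ0$ for small $\delta>0$. The pencil $tD-N$ therefore has a definite member. Its determinant is a nonzero rational polynomial with only real roots, and $t^*$ is one of them.

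(ii) Let $\alpha$ be a real algebraic number. Fix a rational basis of $\mathbb Q(\alpha)$. Let $G$ be the matrix of multiplication by $\alpha$, and let $H$ be the matrix of the trace form. Then $H$ is nonsingular and symmetric, and $HG=G^TH$.

The number $\alpha$ is a simple eigenvalue of $G$. Let $v$ be a real eigenvector. Since $Hv$ is a left eigenvector, $v^THv\ne0$. Changing the sign of $H$ if necessary, assume that $v^THv>0$. For rational $\delta>0$, consider the rational symmetric pencil
$$Q_0(t)=(tI-G)^T(tI-G)+\delta H(tI-G).$$
Both terms annihilate $v$ at $t=\alpha$, and the first is then positive definite on $v^\perp$. Hence $Q_0(\alpha)\succeq0$ for small $\delta$. Also,
$$v^TQ_0(t)v=(t-\alpha)^2\|v\|^2+\delta(t-\alpha)v^THv$$
has two distinct roots, of which $\alpha$ is the larger.

Choose a nonsingular rational matrix $Y$ whose columns are close to $v$ and generate a cone containing $v$. The pencil $Q=Y^TQ_0Y$ has $A=Y^TY\succ0$. By continuity, it satisfies (2) and has $\bar\lambda<\alpha$ on $\Omega$. Since $Q(\alpha)\succeq0$, we get $\lambda\le\alpha$ on $\Omega$, with equality at the point corresponding to $v$. Every eigenvalue is a value of $\lambda$ or $\bar\lambda$, so $\alpha$ is the largest one. ∎

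All the obstructions occur in a small example. Let
$$A=I,\qquad B=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad C=-\begin{bmatrix}1&2&2\\2&1&2\\2&2&1\end{bmatrix}.$$
These matrices are independent. Since $x^TCx<0$ on $\Omega$, condition (2) holds and $\bar\lambda<0<\lambda$. For $v=(0,1,-1)^T$ we have $v^TQ(t)v=2(t^2+1)$, so no member is negative semidefinite. Hence there is no exact lifting, and Theorem 4.3 applies.

Write $Q(t)=\operatorname{diag}(d_1,d_2,d_3)-2ee^T$, with $d_1=t^2+t+1$ and $d_2=d_3=t^2+1$. By the Cauchy–Schwarz inequality, $Q(t)$ is positive semidefinite with a positive kernel vector when $2\sum_i1/d_i=1$. So the largest eigenvalue is the positive root $\alpha\approx2.11$ of
$$t^4+t^3-4t^2-3t-5.$$
This polynomial has no rational root. Modulo $3$ it is the product of $t+1$ and the irreducible cubic $t^3+2t+1$, so it is irreducible over $\mathbb Q$. The squares of the reciprocals of its roots add up to $-31/25$, so some roots are not real. Consequently $\alpha$ cannot be obtained by rational operations from optimal values of rational QFPs on polytopes.

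Note that $-A,-B,-C$ belong to the class covered by (6). The same function $\lambda$ can therefore be lifted exactly when it is to be minimized, but not when it is to be maximized.

## 6. Conclusions

For symmetric pencils of rank at least three that are co-regular and strictly co-hyperbolic, we have characterized when the merit function of the QEiCP has an exact quadratic fractional lifting. Either the matrices are linearly dependent, or the pencil has a negative semidefinite member outside the range of the merit function. If the matrices are independent and there is no negative semidefinite member at all, the size of an approximate lifting grows logarithmically with the inverse of the error. For rational data, the largest eigenvalue may even lie outside the field that contains the optimal values of all rational QFPs on polytopes.

We have not classified pencils of rank at most two, nor determined how the constants in Theorem 4.3 depend on $n$. The liftings of Theorems 2.2(i) and 4.1 may also have stationary points unrelated to the QEiCP. It remains open whether approximate liftings of logarithmic size can avoid such points.

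## References

[1] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Applied Mathematics 89 (1998), pp. 3–44.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research 26 (2001), pp. 193–205.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin 1998.

[4] C.P. Brás, A.N. Iusem, and J.J. Júdice, *On the quadratic eigenvalue complementarity problem*, Journal of Global Optimization 66 (2016), pp. 153–171.

[5] R.J. Duffin, *A minimax theory for overdamped networks*, Journal of Rational Mechanics and Analysis 4 (1955), pp. 221–233.

[6] L.M. Fernandes, J.J. Júdice, M. Fukushima, and A. Iusem, *On the symmetric quadratic eigenvalue complementarity problem*, Optimization Methods and Software 29 (2014), pp. 751–770.

[7] M.X. Goemans, *Smallest compact formulation for the permutahedron*, Mathematical Programming 153 (2015), pp. 5–11.

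[8] N.J. Higham, D.S. Mackey, and F. Tisseur, *Definite matrix polynomials and their linearization by definite pencils*, SIAM Journal on Matrix Analysis and Applications 31 (2009), pp. 478–502.

[9] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards 49 (1952), pp. 263–265.

[10] I. Klep and M. Schweighofer, *Pure states, positive matrix polynomials and sums of Hermitian squares*, Indiana University Mathematics Journal 59 (2010), pp. 857–874.

[11] F. Kraus, *Über konvexe Matrixfunktionen*, Mathematische Zeitschrift 41 (1936), pp. 18–42.

[12] Y.-S. Niu, *An accelerated DC programming approach with exact line search for the symmetric eigenvalue complementarity problem*, arXiv:2301.09098 (2023).

[13] M. Queiroz, J. Júdice, and C. Humes, *The symmetric eigenvalue complementarity problem*, Mathematics of Computation 73 (2004), pp. 1849–1863.

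[14] A. Seeger, *Quadratic eigenvalue problems under conic constraints*, SIAM Journal on Matrix Analysis and Applications 32 (2011), pp. 700–721.

[15] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences 43 (1991), pp. 441–466.
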